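# The Exact Worst-Case Rate of Second-Order Unfolded ISTA with Bounded Nonnegative Steps and Momenta

Claude

*Autonomous unpublished manuscript*

## Abstract

Kong et al. (2022) read a deep unfolding network as an Euler scheme and replaced it by multi-step architectures with learned coefficients. This paper determines how much their second-order architecture (2NO) can gain on the Lasso when its layer is the ISTA layer. We allow any input-independent, layer-wise choice of nonnegative step sizes below a fixed bound and momenta in $[0,1]$. The best worst-case objective error at depth $T$ is then $\Theta(T^{-4/3})$. This lies strictly between the $T^{-1}$ rate of ISTA and the optimal $T^{-2}$ rate, which the third-order architecture attains. The lower bound holds from the zero initialization, for measurement matrices with orthonormal rows. Its proof turns every overly aggressive schedule into a chain of collisions that gain energy, and realizes that chain as a Lasso problem.

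## Introduction

We study the Lasso problem

$$\min_{x\in\mathbb R^n}\ J(x)=\tfrac12\|y-\Phi x\|^2+\lambda\|x\|_1, \tag{1}$$

where $\lambda>0$ and $\Phi\in\mathbb R^{m\times n}$ is scaled so that $\|\Phi\|\le1$. Compressive sensing in an orthogonal basis reduces to (1) by a change of variables.

Deep unfolding networks truncate an iterative solver and train its parameters (Gregor and LeCun 2010). The high-order numerical architecture (HNO) of Kong et al. (2022) adds learned multi-step connections to such a network. Under sparsity and coherence assumptions, they report that order two almost squares the convergence factor. Their experiments show a small further gain at order three.

### Algorithms and Theories of Two-Step Methods

With constant coefficients, 2NO applied to ISTA is the TwIST iteration (Bioucas-Dias and Figueiredo 2007), a form of the heavy-ball method. Constant heavy-ball parameters cannot accelerate on all smooth strongly convex functions (Goujaud, Taylor, and Dieuleveut 2025). Partial acceleration is possible given bounds on the Lipschitz constant of the Hessian and on the initial error (arXiv:2612.10227). The kinks of soft thresholding violate that Hessian assumption.

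For layer-dependent coefficients, the closest work is by Ma and Zhang (2026), following a lower bound for gradient descent by Ma and Chen (2026). They show that predetermined heavy-ball schedules have error $\Omega(T^{-(1+\sqrt5)/2}/\log T)$ on smooth convex functions, and they leave the optimal exponent open. Their bound needs no cap on the steps, but it does not imply a bound for the smaller class of Lasso problems. Without momentum, silver step sizes give $O(T^{-1.2715})$ for the proximal gradient method (Bok and Altschuler 2025).

### Motivation and Main Contributions

HNO trains separate coefficients for every layer, so results for constant parameters do not settle its limits. This leads to the following question:

*If the coefficients of 2NO are trained perfectly, how close can it come to the optimal rate for the Lasso?*

We answer it for the ISTA layer, bounded nonnegative steps and momenta in $[0,1]$.

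- Every such network has worst-case error $\Omega(T^{-4/3})$. The bound persists for steps as large as $T^{1/3}/\log^2(2T)$.
- An explicit schedule has error $O(T^{-4/3})$ on every Lasso problem, with a constant independent of the dimension.
- Consequently, order three is polynomially faster than order two. Order three can reproduce FISTA, and no higher order improves on that by more than a constant factor.

## Related Work

This section recalls the layer and the architectures that we analyze.

### ISTA and FISTA

Let $\eta_\lambda$ denote soft thresholding. The ISTA layer and its vector field are

$$\mathcal G(x)=\eta_\lambda\big(x+\Phi^\top(y-\Phi x)\big),\qquad f(x)=\mathcal G(x)-x.$$

Kong et al. initialize their weights and thresholds to this layer. We keep it fixed, which isolates the effect of the multi-step architecture.

FISTA starts from $Y_1=X_0=0$ and sets $X_k=\mathcal G(Y_k)$ and $Y_{k+1}=X_k+\vartheta_k(X_k-X_{k-1})$, for a fixed sequence $\vartheta_k\in[0,1)$. For every minimizer $x_*$, it satisfies $J(X_k)-J(x_*)\le2\|x_*\|^2/(k+1)^2$ (Beck and Teboulle 2009, Theorem 4.4).

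### The HNO Architecture

We take $x_t=0$ for $t\le0$. An HNO network of order $r$ is

$$x_{t+1}=\sum_{j=0}^{r-1}\big(\xi_{t,j}x_{t-j}+\gamma_{t,j}f(x_{t-j})\big),\qquad\sum_j\xi_{t,j}=1.$$

Its special cases 2NO and 3NO are

$$x_{t+1}=(1-\beta_t)x_t+\beta_tx_{t-1}+\alpha_tf(x_t), \tag{2}$$

$$x_{t+1}=(1-\beta^1_t-\beta^2_t)x_t+\beta^1_tx_{t-1}+\beta^2_tx_{t-2}+\alpha_tf(x_t). \tag{3}$$

Equation (12) of Kong et al. prints $x_{t-1}$ twice, and we read the second occurrence as $x_{t-2}$. In (2), the step size is $\alpha_t$ and the momentum is $-\beta_t$.

## A Mechanical Model of the 2NO Architecture

We first remove the nonsmooth term. We then describe the network as a system of particles.

### From 2NO to a Smooth Potential

Write $I-\Phi^\top\Phi=EE^\top$ and $b=\Phi^\top y$. We use the following form of the forward-backward envelope (Patrinos and Bemporad 2013):

$$F(u)=\min_x\Big\{J(x)+\tfrac12\|u-E^\top x\|^2\Big\}=\tfrac12\|y\|^2+\tfrac12\|u\|^2-\tfrac12\|\eta_\lambda(Eu+b)\|^2. \tag{4}$$

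Expanding the squares shows that the minimum is attained at $x=\eta_\lambda(Eu+b)$, and gives the second expression.

By the first expression, $F$ is convex and $\min F=\min J$. The maps $x_*\mapsto E^\top x_*$ and $u_*\mapsto\eta_\lambda(Eu_*+b)$ send minimizers to minimizers. By the second expression, $\frac12\|u\|^2-F$ is convex, so the gradient $\nabla F(u)=u-E^\top\eta_\lambda(Eu+b)$ is 1-Lipschitz. For $u_t=E^\top x_t$ we obtain

$$u_{t+1}=u_t-\beta_t(u_t-u_{t-1})-\alpha_t\nabla F(u_t), \tag{5}$$

$$J(\mathcal G(x_T))-\min J=F(u_T)-\min F-\tfrac12\|\nabla F(u_T)\|^2. \tag{6}$$

### From Coefficients to Collisions

Suppose that $\alpha_t\ge0$ and $-1\le\beta_t<0$. Define

$$g_t=\prod_{j=1}^t(-\beta_j),\qquad s_t=\sum_{j=0}^{t-1}g_j,\qquad a_t=\frac{\alpha_t}{g_t},\qquad\mathfrak m=\sum_{t=0}^{T-1}a_t\delta_{s_t}.$$

We call $s_0,\dots,s_{T-1}$ the *nodes* and put $S=s_T$. The gaps $g_t$ are nonincreasing. Let $u(s)$ be the piecewise linear path with $u(s_t)=u_t$ and $u(s)=0$ for $s\le0$. Then (5) is exactly

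$$u''=-\nabla F(u)\,\mathfrak m. \tag{7}$$

That is, the velocity jumps by $-a_t\nabla F(u_t)$ at the node $s_t$. For a spring of *stiffness* $\omega$, this is the equation of a string with point masses (Gantmacher and Krein 2002):

$$z''=-\omega z\,\mathfrak m. \tag{8}$$

**Definition 1 (Collisions)** *Let $0<\omega\le1/8$, and let $z$ solve (8) with $z(\sigma)=0$ and $z'(\sigma)=1$. If $\sigma'$ is the next zero of $z$, then $(\sigma,\sigma')$ is a collision, with restitution $\rho=-z'(\sigma')$. A chain is a finite family of disjoint collisions, whose stiffnesses may differ. Its gain is the product of their restitutions. The empty chain has gain 1.*

The derivative $z'$ is continuous at zeros of $z$, so $\rho$ is well defined.

## Theoretical Analysis

We now specify the admissible coefficients and the error measure, and then state the results.

**Assumption 1 (Bounded coefficients)** *For some $\bar\alpha\ge1$ and all $t<T$, we have $0\le\alpha_t\le\bar\alpha$ and $-1\le\beta_t\le0$. The coefficients may depend on $t$ and $T$, but not on $(\Phi,y,\lambda)$.*

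This range contains the initialization $(\alpha_t,\beta_t)=(1,-0.5)$ and the first layer $(1,0)$ used by Kong et al.

**Definition 2 (Worst-case error)** *For a network of depth $T$, let $\mathcal E$ be the smallest number such that*

$$J(\mathcal G(x_T))-J(x_*)\le\mathcal E\,\|x_*\|^2$$

*for all problems (1), in all dimensions, and all minimizers $x_*$.*

Since $J(\mathcal G(x))\le J(x)$, our lower bounds also hold when $x_T$ itself is the output.

**Theorem 1 (Lower Bound)** *There is an absolute constant $c_0>0$ such that every 2NO network (2) satisfying Assumption 1 has*

$$\mathcal E\ \ge\ \frac{c_0}{T^{4/3}+\bar\alpha\,T\log^2(2T)}.$$

*This remains true if $\Phi$ is restricted to have orthonormal rows and $m<n$.*

The proof is in the Appendix. As in the classical constructions of Nemirovski and Yudin (1983), and in the schedule lower bounds cited above, the instance is tailored to the method. The main new step is Lemma 2. It shows that if $k$ weakly damped layers admit no chain of gain above 2, then their steps sum to $O(k^{1/3}+\bar\alpha\log 2k)$.

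By (5) and (6), Theorem 1 also applies to the heavy-ball method on smooth convex functions. For bounded steps, it is polynomially stronger than the bound of Ma and Zhang (2026).

**Theorem 2 (Matching Schedule)** *There are absolute constants $c_1\in(0,1)$, $t_0\ge5$ and $C_1$ such that the 2NO network with*

$$\alpha_t=c_1T^{-2/3},\qquad\beta_t=-1+\frac5{t+t_0}$$

*has $\mathcal E\le C_1T^{-4/3}$.*

The proof combines the Lyapunov function of Su, Boyd, and Candès (2016) with a modified energy of Störmer–Verlet type (Hairer, Lubich, and Wanner 2003; see also arXiv:2612.10227). We add a term that accounts for crossings of the kinks of $\eta_\lambda$.

Thus, for every fixed $\bar\alpha$, the optimal error under Assumption 1 is $\Theta(T^{-4/3})$. For comparison, we record a direct consequence of known results.

**Proposition 1 (Higher Orders)** *Some 3NO network (3) with $\alpha_t\in\{0,1\}$, $\beta_t^1=0$ and $\beta^2_t\in[-1,0]$ has $\mathcal E\le8/T^2$. Every HNO network, of any order and with any real input-independent coefficients, has $\mathcal E\ge\frac12(2T+3)^{-2}$.*

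Accuracy $\varepsilon$ therefore takes depth $\Theta(\varepsilon^{-3/4})$ at order two, under Assumption 1 with fixed $\bar\alpha$. It takes depth $\Theta(\varepsilon^{-1/2})$ at every order from three on.

## Conclusion and Further Work

For the ISTA layer with bounded nonnegative steps and momenta in $[0,1]$, the best exponent of 2NO on the Lasso is exactly $4/3$. Order three reaches the optimal exponent 2.

These results do not conflict with the theorem of Kong et al., which concerns sparse signals, incoherent matrices and tuned weights and thresholds. Our hard instances need not be sparse or incoherent, and their dimension depends on the schedule. It remains open whether 2NO can beat $T^{-4/3}$ by using negative momenta, negative steps or much longer steps.

## Appendix

Throughout, $O(\cdot)$, $\lesssim$ and $\gtrsim$ hide absolute constants only.

### Properties of Collisions

For stiffness $\omega$, let $(s,\varphi_\omega(s))$ be the collision that starts at $s$, when it exists. Let $\rho_\omega(s)$ be its restitution.

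**Lemma 1**

*(a) If $(\sigma,\sigma')$ is a collision of stiffness $\omega$, every solution of (8) with stiffness $\omega'\ge\omega$ has a zero in $(\sigma,\sigma']$.*

*(b) If a solution of (8) is positive on $(\sigma,\sigma')$, then $\omega\,\mathfrak m[\sigma+d,\sigma'-d]\le2/d$ for $d>0$. Every collision satisfies $\omega\,\mathfrak m(\sigma,\sigma')\ge1/(\sigma'-\sigma)$.*

*(c) We have $\varphi_\omega'=\rho_\omega^{-2}$. The function $\rho_\omega$ is continuous and piecewise affine. Its slope changes only where $s$ or $\varphi_\omega(s)$ is a node. If $\varphi_\omega(s)=s_t$ and $s$ is not a node, the slope increases at $s$ by $\omega a_t/\rho_\omega(s)$.*

*(d) For fixed $\sigma'$, the point $\sigma=\varphi_\omega^{-1}(\sigma')$ satisfies $d\sigma/d\omega=\omega^{-1}\int_\sigma^{\sigma'}z'^2\,ds$, with $z$ as in Definition 1.*

*Proof.* (a) Otherwise some such solution $\tilde z$ is positive on $(\sigma,\sigma']$. The function $\tilde zz'-z\tilde z'$ has derivative $(\omega'-\omega)z\tilde z\,\mathfrak m\ge0$. But it passes from $\tilde z(\sigma)\ge0$ to $-\rho\tilde z(\sigma')<0$.

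(b) The solution is concave where it is positive, so $|z'/z|\le1/d$ on $[\sigma+d,\sigma'-d]$. The ratio $z'/z$ is nonincreasing and drops by $\omega a_t$ at $s_t$. This gives the first claim. The second follows from $1+\rho=\omega\int z\,d\mathfrak m$ and $z\le\sigma'-\sigma$.

(c) Let $Y$ be a planar solution of (8) with $\det(Y,Y')=1$. Then $z(\cdot)=\det(Y(s),Y(\cdot))$, and $\varphi(s)$ is the time at which $Y$ has turned by the angle $\pi$. Hence

$$\rho(s)=-\det\big(Y(s),Y'(\varphi(s))\big),\qquad Y(\varphi(s))=-Y(s)/\rho(s).$$

Differentiate the second identity and take the determinant with $Y(\varphi(s))$. This gives $\varphi'=\rho^{-2}$. By the first identity, $\rho$ is piecewise affine with slope $-\det(Y'(s),Y'(\varphi(s)))$. When $\varphi(s)$ passes $s_t$, the vector $Y'(\varphi(s))$ jumps by $\omega a_tY(s)/\rho(s)$. This leaves $\rho$ continuous and changes its slope as stated.

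(d) Hold $z(\sigma')=0$ and $z'(\sigma')$ fixed, and put $\dot z=\partial_\omega z$. Integrating $(z\dot z'-z'\dot z)'=-z^2\mathfrak m$ gives $d\sigma/d\omega=-\dot z(\sigma)=\int z^2d\mathfrak m$. Integration by parts gives $\omega\int z^2d\mathfrak m=\int z'^2ds$. ∎

Call a block of consecutive nodes *calm* if every chain between its first and last node has gain at most 2.

**Lemma 2** *Under Assumption 1, suppose that a calm block of $k$ nodes has all $g_t\in(g/2,g]$ for some $g$. Then its steps satisfy $\sum\alpha_t\lesssim k^{1/3}+\bar\alpha\log(2k)$.*

*Proof.* Divide all times by $g$ and multiply all masses by $g$. This preserves (8) and the restitutions. The gaps now lie in $(1/2,1]$, and $\alpha_t\le a_t\le2\alpha_t$. Let $A$ and $B$ be the first and last nodes. We must bound $\mathfrak m[A,B]$.

Lemma 1(b) with $d=1$ gives the following fact.

(∗) A subinterval of $[A,B]$ has mass $O(\bar\alpha)$ if a solution of stiffness $1/8$ is positive in its interior.

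*Step 1: collision lengths are almost monotone.* Let $V(s)$ be the supremum of the gains of chains in $[s,B]$. It is nonincreasing, with values in $[1,2]$. Prepending a collision to a chain shows that

$$\rho_\omega(s)\,V(\varphi_\omega(s))\le V(s)\qquad\text{whenever }\varphi_\omega(s)\le B. \tag{9}$$

Let $\varphi=\varphi_{1/8}$. The points $s\in[A,B]$ for which $\varphi(s)$ exists and is at most $B$ form an initial subinterval. The rest of $[A,B]$ has mass $O(\bar\alpha)$ by (∗). On the initial subinterval put

$$L(s)=\int_s^{\varphi(s)}V^{-2}.$$

Lemma 1(c) and (9) give $L'\ge0$ almost everywhere. Thus $Z=\{s:\delta\le L(s)<2\delta\}$ is an interval for each integer power of two $\delta$, and

$$\delta\le\varphi(s)-s\le8\delta\qquad(s\in Z).$$

A collision that starts at a node contains the next node, so it is longer than $1/2$. Hence only the scales $1/16<\delta\le k$ carry mass. Summing over these scales, it suffices to prove

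$$\mathfrak m(Z)\lesssim\bar\alpha+\min\{\delta,\ k/\delta^2\}. \tag{10}$$

*Step 2: regularity on $Z$.* Lemma 1(b) gives three facts.

1. A subinterval of $Z$ of length $\delta/3$, at distance at least $\delta$ from the ends of $Z$, has mass at most $48/\delta$.
2. A subinterval of $Z$ of length $8\delta$ has mass at least $1/\delta$.
3. For $\omega\in[1/16,1/8]$, every solution of (8) has a zero in each subinterval of $Z$ of length $80\delta$. Otherwise the middle part of length $8\delta$ would have mass at most $32/(36\delta)$, contradicting fact 2.

By (∗), subintervals of $Z$ of length $O(\delta)$ have mass $O(\bar\alpha)$. We may therefore assume that $Z$ contains nodes $A_1<B_1$ whose distances from its left and right ends, respectively, lie in $[100\delta,100\delta+1]$. It remains to bound the mass of $Z'=[A_1+81\delta,B_1]$. Fact 1 gives $\mathfrak m(Z')\lesssim k/\delta^2$.

*Step 3: restitutions are close to 1 on average.* Fix $\omega\in[1/16,1/8]$. On $[A_1,B_1]$ we have $\delta\le\varphi_\omega(s)-s\le80\delta$, by Lemma 1(a) and fact 3. Hence

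$$\int_{A_1}^{B_1}(\rho_\omega^{-2}-1)\,ds=\big[\varphi_\omega(s)-s\big]_{A_1}^{B_1}\le80\delta.$$

By (9),

$$(1-\rho_\omega^{-2})_+\le2\log V(s)-2\log V(s+80\delta).$$

The integral of the right side telescopes to at most $160\delta\log2$. Thus $\int|\rho_\omega^{-2}-1|\lesssim\delta$. Since $\rho_\omega\le2$, we get

$$\int_{A_1}^{B_1}|\rho_\omega-1|\,ds\lesssim\delta. \tag{11}$$

*Step 4: point masses force the restitution to oscillate.* On each gap $[s_t,s_{t+1}]$ define $\chi(s)=\sin^2\big(\pi(s-s_t)/(s_{t+1}-s_t)\big)$. Both $\chi$ and $\chi'$ vanish at the nodes, and $|\chi''|\le8\pi^2$.

Two integrations by parts express $\int_{A_1}^{B_1}(\rho_\omega-1)\chi''$ as the sum of the slope jumps of $\rho_\omega$, weighted by $\chi$. Jumps at nodes have weight zero. All other jumps are nonnegative by Lemma 1(c), and $\omega/\rho_\omega\ge1/32$. So (11) yields

$$\sum_{s_t\in Z'}a_t\,\chi\big(\varphi_\omega^{-1}(s_t)\big)\lesssim\delta. \tag{12}$$

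Fix $s_t\in Z'$ and let $\sigma=\varphi_\omega^{-1}(s_t)$, which lies in $[s_t-80\delta,s_t]$. On $[\sigma,\sigma+\delta/12]$ we have $z\le\delta/12$. Fact 1 then gives

$$z'\ge1-\tfrac18\cdot\tfrac{\delta}{12}\cdot\tfrac{48}{\delta}=\tfrac12$$

on that interval. By Lemma 1(d), $d\sigma/d\omega\ge\delta/6$.

As $\omega$ varies, $\sigma$ passes near only $O(\delta)$ nodes. It is therefore within $\epsilon$ of a node for a set of $\omega$ of measure $O(\epsilon)$. Taking $\epsilon$ to be a small absolute constant gives $\int_{1/16}^{1/8}\chi(\sigma)\,d\omega\gtrsim1$. Integrating (12) over $\omega$ now gives $\mathfrak m(Z')\lesssim\delta$, which proves (10). ∎

### From Walls to a Lasso Problem

A *wall* has a normal $w$, an offset $c$ and a positive integer $N$. Its potential is $\psi_N(w^\top u-c)$, where

$$\psi_N(z)=\int_0^z\min\{\zeta_+,\sqrt N\}\,d\zeta.$$

The wall is *idle* at $u$ if $w^\top u\le c$. We write $\mathbf e_i$ for the coordinate vectors.

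**Lemma 3** *Let $F_0$ be a finite sum of wall potentials. Suppose that each normal has $\|w\|^2\le1/8$, and has either one nonzero entry or two of opposite signs. Suppose also that each coordinate occurs in at most three walls. Let the box $\prod_i[0,\ell_i]$ contain a zero $u_*$ of $F_0$ and the iterates $u_0,\dots,u_T$ of (5) for $F_0$, started from $u_{-1}=u_0=0$. Then*

$$\mathcal E\gtrsim\frac{F_0(u_T)}{\sum\ell_i^2+\sum c^2}.$$

*The bound is witnessed by a matrix $\Phi$ with orthonormal rows and $m<n$.*

*Proof.* We first add walls with $N=1$ that are idle on the whole box. For each given wall, add one with offset 0 and normal $-|w|$, taking absolute values entrywise. The matrix $\sum ww^\top$ is now diagonal, with entries at most $3/4$.

For each coordinate, add two walls with normals $\pm d_i\mathbf e_i$, where $d_i^2\in[1/8,1/2]$ is chosen so that $\sum ww^\top=I$. Choose their offsets so that the smaller equals $\ell_i$ and $\sum cw=0$. The original walls satisfy $\|\sum cw\|^2\le\sum c^2$. So the squares of all offsets sum to at most a constant times the denominator in the lemma.

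Next we split walls. Splitting replaces $(w,c)$ by walls $(\nu_jw,\nu_jc)$ with $N=1$, where $\nu_j>0$ and $\sum\nu_j^2=1$. It preserves $\sum ww^\top$, $\sum cw$ and $\sum c^2$.

- Split each original wall into $N$ equal parts. This preserves its potential.
- Split the walls with normals $\pm d_i\mathbf e_i$ so that all the normals sum to zero. This is possible because $\sum\nu_j$ can be any real number at least 1. The pieces remain idle on the box.

Let $E$ have the rows $-w^\top$, let $b$ have the entries $\frac12+c$, and put $\lambda=\frac12$. Then $E^\top E=I$ and $E^\top b=0$. Let the rows of $\Phi$ be an orthonormal basis of $\ker E^\top$, and put $y=\Phi b$. Then $I-\Phi^\top\Phi=EE^\top$ and $\Phi^\top y=b$.

The identity $\eta_{1/2}(\frac12-z)=-z+\psi_1'(z)$ gives

$$\nabla F(u)=\sum w\,\psi_1'(w^\top u-c).$$

Thus $F-\min F=F_0$ and $\nabla F=\nabla F_0$ on the box, so the network produces the given iterates. The Lasso solution $\eta_\lambda(Eu_*+b)$ has entries $c-w^\top u_*$. Its squared norm is at most a constant times the denominator in the lemma.

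Finally, $\psi_N'^2\le2\psi_N$, and the original walls satisfy $\sum ww^\top\preceq\frac34I$. Hence $\frac12\|\nabla F_0\|^2\le\frac34F_0$. By (6), the objective error is at least $F_0(u_T)/4$. ∎

### Proof of Theorem 1

**Reduction to $\beta_t<0$.** The map $\mathcal G$ is nonexpansive and fixes $x_*$. For fixed $T$ and $\bar\alpha$, the vector $(x_T-x_*)/\|x_*\|$ is therefore bounded and Lipschitz in the coefficients, uniformly over all problems. By (6), $\mathcal E$ is continuous in the coefficients. The same holds on any subclass of problems. So we may assume $\beta_t<0$ and use (7).

**Runs.** For integers $j$ and $l$, a *run* is a nonempty set of all indices $t<T$ with

$$g_t\in(2^{-j-1},2^{-j}],\qquad S-s_t\in(2^{l-1},2^l].$$

Both sequences are monotone, so runs consist of consecutive indices. Give the run the weight $\mu=2^{l+j}$. It has at most $2\mu$ nodes, and each satisfies $a_t(S-s_t)\le2\mu\alpha_t$.

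For fixed $j$, every $l$ that occurs satisfies $2^{l-1}<\sum_{g_t\le2^{-j}}g_t$. Summing two geometric series gives

$$\sum_{\rm runs}\mu\le4\sum_tg_t\sum_{j:\,2^j\le1/g_t}2^j\le8T. \tag{13}$$

For a run, put $h=\sum a_t(S-s_t)$. Let $\bar t$ be its first index at which the partial sum reaches $h/2$. Partition its nodes from $\bar t$ onward, from left to right, into maximal calm blocks. Let $P$ be the number of blocks. Lemma 2 gives

$$h\lesssim\mu P\big(\mu^{1/3}+\bar\alpha\log(2T)\big). \tag{14}$$

Each block except the last stops being calm when the next node is added. So there are $P-1$ successive disjoint chains between $s_{\bar t}$ and the last node of the run, each of gain above 2.

**Stages.** We build walls and a solution of (7) together. We call the coordinates $u^i$ *particles*. All of them start at rest at 0.

The construction proceeds in stages. A stage begins at an index $t_*$ and has a size $R$. Put

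$$X(s)=\sum_{t\ge t_*}a_t(s-s_t)_+,\qquad H=T+X(S),\qquad\theta=\Big\lfloor\frac R{32H}\Big\rfloor.$$

We will always have $R\ge32H$, so that $32\theta H\le R<64\theta H$.

In each stage, a wall called the *driver* pushes a new particle $i$ with force $\theta$ at all nodes $t\ge t_*$. Every other force on this particle opposes the driver. Hence $u^i(s)\le\theta X(s)\le R$.

*Step 1: the driver.* The first stage has $t_*=0$, $R=32H$ and $\theta=1$. Its driver exerts the force $\min\{1,(d-u^1)_+/8\}$, where $d=R$ unless Step 2 changes it. This is a wall with $w=-\mathbf e_1/\sqrt8$ and $N=8$.

A later stage inherits a particle $i-1$ that moves freely at time $\sigma=s_{t_*-1}$, with speed $p=R/(S-\sigma)$. Its driver has $w=(\mathbf e_{i-1}-\mathbf e_i)/4$, $c=w^\top u(\sigma)$ and $N=16\theta^2$. It pushes the two particles apart with force $\min\{\theta,\Delta_+/16\}$, where

$$\Delta(s)=u^{i-1}(s)-u^{i-1}(\sigma)-u^i(s).$$

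The function $X$ is convex and $X(\sigma)=0$, so $\theta X(s)\le p(s-\sigma)/32$ on $[\sigma,S]$. Hence $\Delta(s)\ge p(s-\sigma)/2$, and particle $i-1$ stays between $u^{i-1}(\sigma)$ and $u^{i-1}(\sigma)+R$.

The gaps are nonincreasing, so $s_t-\sigma\ge(S-\sigma)/T$ for $t\ge t_*$. Therefore $\Delta(s_t)\ge R/(2T)\ge16\theta$, and the force equals $\theta$, as required.

The construction stops here unless some run with indices at least $t_*$ satisfies

$$2^{P/2}h\ge2^{10}H. \tag{15}$$

Otherwise choose such a run. Since $h\le H$, it has $P\ge20$. Let $D$ be the distance from its last node to $S$. The run spans a time of at most $D$, and its nodes satisfy $S-s_t\le2D$.

*Step 2: releasing the particle.* Let $(\sigma_0,\sigma_0')$ be a collision in the first of the $P-1$ chains. Add a wall that opposes particle $i$ with the force $\min\{\theta,(u^i-u^i(\sigma_0))_+/8\}$. It has $w=\mathbf e_i/\sqrt8$ and $N=8\theta^2$. In the first stage, set $d=u^1(\sigma_0)+8$ instead, which gives the same net force.

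After $\sigma_0$, the function $u^i(\sigma_0)+8\theta-u^i$ solves (8) with stiffness $1/8$ until it vanishes. By Lemma 1(a), it vanishes by time $\sigma_0'$. From then on the particle moves freely. Its net force has never been negative, so its speed is at least

$$\theta\sum_{t_*\le t\le\bar t}a_t\ \ge\ \frac{\theta h}{4D}.$$

*Step 3: passing the motion on.* Merge the other $P-2$ chains and discard the collisions with $\rho<1$. The gain is still at least $2^{P-2}$. We process the remaining collisions in order.

Suppose that particle $k$ moves freely with speed $p$ at the start of a collision $(\sigma,\sigma')$, whose stiffness is $\omega$ and whose restitution is $\rho$. Introduce particle $k+1$ and the wall

$$w=\sqrt{\frac{\omega}{1+\rho}}\,\big(\mathbf e_k-\sqrt\rho\,\mathbf e_{k+1}\big),\qquad c=w^\top u(\sigma).$$

Take $N$ so large that this wall never saturates. During the collision, $w^\top u-c$ is a positive multiple of the function $z$ in Definition 1. Integrating (7) gives

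$$(u^k)'=p\,\frac{\rho+z'}{1+\rho},\qquad(u^{k+1})'=p\sqrt\rho\,\frac{1-z'}{1+\rho}.$$

As $z'$ decreases from $1$ to $-\rho$, both speeds are nonnegative and their sum is at most $p\sqrt\rho$. At time $\sigma'$, particle $k$ is at rest and particle $k+1$ has speed $p\sqrt\rho$.

This wall is idle before $\sigma$, because $u^{k+1}=0$ and $u^k$ is nondecreasing. It is idle after $\sigma'$, because $u^k$ is constant and $u^{k+1}$ never falls below $u^{k+1}(\sigma')$. The driven particle never moves backward, so the forces on it from Steps 1 and 2 continue to cancel.

The last particle reaches the last node of the run with some speed $p'$. It is inherited by a new stage, which begins at the next index and has size $R'=p'D$. By (15),

$$R'\ge\frac{\theta h}4\,2^{(P-2)/2}\ge128\,\theta H\ge2R.$$

The new value $H'$ is at most $H$, so $R'\ge32H'$. The particles in these collisions travel a total distance of at most $R'$ during Step 3.

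**The resulting error.** The index $t_*$ increases, so the construction ends. From now on, $R$, $H$ and $\theta$ refer to the last stage.

Let $\ell_1$ be the size of the first stage. For $i>1$, let $\ell_i$ be the largest position of particle $i$. The stage sizes at least double, so $\sum\ell_i\lesssim R$. Each particle occurs in at most three walls, so $\sum|c|\le3\sum\ell_i\lesssim R$.

All walls are idle at $u_*=d\,\mathbf e_1$. Indeed, the first driver is idle there, and particle 1 passes $d$ before its collision starts. Every other wall omits particle 1 and has $c\ge0$.

At time $S$, the last driver is compressed by at least $R/2\ge16\theta$. Its potential is therefore at least $\theta R/4$. Lemma 3 gives

$$\mathcal E\gtrsim\theta/R\gtrsim1/H. \tag{16}$$

**Bounding $H$.** We have $H=T+\sum h$, summed over the runs of the last stage. None of these runs satisfies (15). By (13), the runs with $h\le H\mu/(16T)$ contribute at most $H/2$. Every other run has

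$$P<20+2\log_2(H/h)\le20+2\log_2(16T/\mu).$$

Since $1/2\le\mu\le8T$, this gives $P\mu^{1/3}\lesssim T^{1/3}$ and $P\lesssim\log(2T)$. So (14) yields $h\lesssim\mu\,(T^{1/3}+\bar\alpha\log^2(2T))$ for these runs. Summing with (13),

$$H\lesssim T^{4/3}+\bar\alpha\,T\log^2(2T).$$

Together with (16), this proves the theorem. ∎

### Proof of Theorem 2

Put $\alpha=c_1T^{-2/3}$, $\tau=t+t_0$ and $\gamma=5/\tau$. Define

$$e_t=u_t-E^\top x_*,\quad v_t=u_t-u_{t-1},\quad p_t=\nabla F(u_t),\quad F_t=F(u_t)-\min F.$$

Then $v_{t+1}=(1-\gamma)v_t-\alpha p_t$. Let $K_t=\frac12\|v_t\|^2+\alpha F_t$ be the energy. Smoothness gives $\|p_t\|^2\le2F_t$, so

$$\|v_{t+1}-v_t\|\le(\gamma+\sqrt\alpha)\sqrt{2K_t}. \tag{17}$$

**Crossings of the kinks.** For each coordinate $i$ and each $k\in\{-\lambda,\lambda\}$, set $\varsigma_t^{ik}=\frac12$ if $(Eu_t+b)_i\ge k$, and $\varsigma_t^{ik}=-\frac12$ otherwise. Put

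$$q_t^i=(Ev_t)_i\,|(Ev_t)_i|,\qquad\Psi_t=\sum_{i,k}\varsigma_t^{ik}q_t^i.$$

Since $\|E\|\le1$, we have $|\Psi_t|\le\|v_t\|^2$.

Apply the trapezoidal rule to (4) on the segment from $u_t$ to $u_{t+1}$. It is exact for the quadratic term and for each coordinate that crosses no kink. For a coordinate that crosses $k$, its error is at most $(Ev_{t+1})_i^2=(\varsigma_{t+1}^{ik}-\varsigma_t^{ik})q_{t+1}^i$. Also,

$$\sum_{i,k}(\varsigma_{t+1}^{ik}-\varsigma_t^{ik})q_{t+1}^i=\Psi_{t+1}-\Psi_t-\sum_{i,k}\varsigma_t^{ik}(q_{t+1}^i-q_t^i).$$

Bounding the last sum by Cauchy–Schwarz gives

$$F_{t+1}-F_t\le\tfrac12\langle p_t+p_{t+1},v_{t+1}\rangle+\Psi_{t+1}-\Psi_t+(\|v_t\|+\|v_{t+1}\|)\|v_{t+1}-v_t\|. \tag{18}$$

**Modified energy.** Define

$$\tilde K_t=K_t-\tfrac\alpha2\langle p_t,v_t\rangle-\alpha\Psi_t=(1+O(\sqrt\alpha))K_t.$$

By (17) and (18),

$$\begin{aligned}\tilde K_{t+1}-\tilde K_t&\le\tfrac12\langle v_{t+1}-v_t+\alpha p_t,\ v_t+v_{t+1}\rangle+O\big(\alpha(\gamma+\sqrt\alpha)\big)K_t\\&=-\gamma\|v_t\|^2+O\big((\gamma+\alpha)(\gamma+\sqrt\alpha)\big)K_t.\end{aligned}$$

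**Lyapunov function.** Let $B_t=3(\tau-1)\langle e_{t-1},v_t\rangle+6\|e_{t-1}\|^2$. Direct expansion and convexity give

$$B_{t+1}-B_t=(3\tau-9)\|v_t\|^2-3\tau\alpha\langle e_t,p_t\rangle\le3\tau\|v_t\|^2-3\tau\alpha F_t.$$

For $\mathcal L_t=(\tau-1)^2\tilde K_t+B_t$, it follows that

$$\begin{aligned}\mathcal L_{t+1}-\mathcal L_t&=\tau^2(\tilde K_{t+1}-\tilde K_t)+(2\tau-1)\tilde K_t+B_{t+1}-B_t\\&\le-\tau K_t\Big(1-O\big(\tau^{-1}+\sqrt\alpha+\tau\alpha^{3/2}\big)\Big).\end{aligned}$$

For $t<T$ we have $\tau\alpha^{3/2}\le(1+t_0)c_1^{3/2}$. Choose $t_0$ large and then $c_1$ small. The right side is then nonpositive, so

$$\mathcal L_T\le\mathcal L_0=O(\|x_*\|^2).$$

Completing the square gives $B_t\ge-\frac38(\tau-1)^2\|v_t\|^2\ge-\frac34(\tau-1)^2K_t$. For small $c_1$, we therefore have $\mathcal L_T\ge\frac18T^2\alpha F_T$. Thus $F_T=O(T^{-4/3}\|x_*\|^2)$, and (6) completes the proof. ∎

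### Proof of Proposition 1

In (3), alternate the two layers

$$x_{2k-1}=\mathcal G(x_{2k-2}),\qquad x_{2k}=(1+\vartheta_k)x_{2k-1}-\vartheta_kx_{2k-3}.$$

Then $x_{2k-1}=X_k$ and $x_{2k}=Y_{k+1}$ are the FISTA iterates. The bound of Beck and Teboulle and the inequality $J(\mathcal G(x))\le J(x)$ give $\mathcal E\le8/T^2$.

The lower bound is the classical polynomial argument. Take $n=m=1$ and $\Phi=y=\phi\in(0,1]$, and let $\lambda\downarrow0$. Then $x_*\to1$ and $1-\mathcal G(x_T)\to\pi(\phi^2)$, where $\pi$ is a polynomial of degree at most $T+1$ with $\pi(0)=1$. Hence $\mathcal E\ge\frac12\max_\phi\big(\phi\,\pi(\phi^2)\big)^2$.

The odd polynomial $\phi\,\pi(\phi^2)$ has degree at most $2T+3$ and derivative 1 at zero. By Bernstein's inequality, its maximum modulus on $[-1,1]$ is at least $1/(2T+3)$. ∎
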